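# How Much Can Optimal Stopping Save over Best-of-$N$ When the Target Is Guaranteed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalayci, Raman and Dughmi (2025) sample language model responses until the best one appears close to a high percentile of the unknown reward distribution. They observe savings over Best-of-$N$ that grow with the target. We ask how large the savings can be for a rule that *guarantees* reaching the $\alpha$-percentile with probability $1-\delta$. With no assumption on the rewards, no such rule saves anything on any continuous distribution. For the nonparametric family of log-concave rewards, we determine the optimal expected number of samples on every distribution, with the sharp leading constant as $\delta\to0$. One explicit rule attains it uniformly over the family, and its guarantee holds for every $\delta$. The limiting savings are given by an ironing formula. For $\mathrm{Beta}(1,\beta)$ rewards and $\alpha$ near one, stopping is worth exactly as much as making benchmark responses $e^{\beta-1/\beta}/\beta^2$ times more frequent. For exponential rewards, the optimal number of samples is asymptotic to $\log(1/\delta)/\log\log\log(1/\delta)$.

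## 1 Introduction

Best-of-$N$ sampling comes with a simple guarantee. Whatever the continuous reward distribution, the best of $N$ responses falls below its $\alpha$-percentile with probability $\alpha^N$. A user who tolerates failure probability $\delta$ can therefore take $N=\log\delta/\log\alpha$. A user who knew the percentile would need only $1/(1-\alpha)$ responses on average and would never fail.

Adaptive stopping tries to recover part of this difference. Kalayci et al. (2025) take the $99$th percentile as a benchmark, estimate it by fitting a parametric tail, and stop when the best response is close enough to the estimate. Their *target acceptance rate* variant saves 15–35% of the samples. The savings rise with the target until the experiment reaches its maximum sample size. This variant comes with no guarantee, and the experiment leaves open where the trend would end.

We ask what an adaptive rule can save if it must keep the guarantee of Best-of-$N$. Such a rule has to exclude the possibility that a fraction $1-\alpha$ of all responses is better than everything it has seen. Not seeing those responses is one kind of evidence, and Best-of-$N$ already uses all of it. Any savings must come from the *shape* of the observed rewards, which may be hard to reconcile with an unseen upper tail. We compute exactly how much evidence the shape provides.

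**Our Contributions.**

1. **An instance-optimal stopping rule.** We give a rule that is valid for every distribution with a monotone hazard rate and is unaffected by the location and scale of the rewards. On every log-concave distribution, its expected cost is within a factor $1+o(1)$ of the best valid rule, even one designed for that distribution. The error term is uniform over the family (Theorem 6).

2. **A formula for the optimal cost.** The cost is governed by a Kullback–Leibler projection, which we reduce to a one-dimensional maximization (Theorem 7). We evaluate the cost for Beta and exponential rewards (Corollary 8).

3. **The limit of the savings.** We find the limiting fraction of samples saved for every log-concave distribution and characterize when it is $0$ and when it is $1$ (Corollary 9). The same limit holds for the Bradley–Terry acceptance rate of Kalayci et al. (Proposition 10).

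### 1.1 Related Works

**Adaptive Best-of-$N$.** With a known distribution and a price per sample, a threshold rule is optimal (Weitzman, 1979). Kalayci et al. (2025) bound the additive loss from replacing the threshold by a confidence bound, and they work out the exponential family. Raman et al. (2025) and Jacobson et al. (2026) study two-stage procedures. Bae (2026) characterizes the minimax value of adaptive restarts when the law is known up to location. These works optimize expected quality under a price or a budget. We study a fixed-confidence guarantee when the shape is unknown.

**Tolerance Limits.** The sample size $\log\delta/\log\alpha$ is due to Wilks (1941), and Saunders (1960) studies distribution-free sequential versions. Hanson and Koopmans (1964) and Barlow and Proschan (1966) use monotone hazard rates to obtain tolerance limits from a fixed sample. They can go below Wilks' sample size by reporting a number larger than every observation. We must return an observation, so the shape assumption can help only through the stopping time.

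**Sequential Testing.** Lower bounds of the form $\log(1/\delta)/\mathrm{KL}$ go back to Wald (1945). Very general versions with matching tests are now known (Agrawal et al., 2026; Degenne and Serré, 2026), and Wang and Ramdas (2026) compute information projections for monotonicity constraints. The expectation lower bounds in Proposition 3 and Corollary 9 are standard uses of Wald's argument. That theory concerns a fixed null and a fixed alternative, whereas our null moves with the running maximum. For unbounded rewards the corresponding rate is infinite and does not determine the order of the cost. Theorem 6 covers that case and holds uniformly.

**Tools.** We use ironing, as in isotonic hazard estimation (Marshall and Proschan, 1965) and auction design (Myerson, 1981). Our statistic adapts the normalized spacings used to test hazard rates (Proschan and Pyke, 1967) and the ratio of arithmetic to geometric mean of Bartlett (1937).

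## 2 Preliminaries

### 2.1 Notation

A prompt, a language model and a reward model determine a reward distribution $D$, which we assume has a density $f$. We write $F$ for its CDF, $S=1-F$ for its survival function, $h=f/S$ for its hazard rate and $H=-\log S$ for its cumulative hazard. Subscripts name the distribution when needed. The rewards $v_1,v_2,\dots$ are i.i.d. from $D$, and $M_n=\max_{i\le n}v_i$. When $0<F(t)<1$, we let $D_t$ be $D$ conditioned on $(-\infty,t]$.

Fix $\alpha\in[1/2,1)$ and $\delta\in(0,1)$, and put
$$p=1-\alpha,\qquad \ell=\log\frac1p,\qquad L=\log\frac1\delta,\qquad N=\frac{L}{\log(1/\alpha)}.$$
The *benchmark* is $\kappa(D)=\inf\{x:F(x)\ge\alpha\}$.

Let $\mathcal F$ be the family of distributions with a log-concave density. It contains the Gaussian, logistic, Gumbel, exponential and uniform laws. Let $\mathcal M\supset\mathcal F$ be the family with nondecreasing hazard rate on $\{S>0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted.

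### 2.2 Stopping with a Guaranteed Target

A *rule* is a possibly randomized stopping time $T\ge1$. It returns the response with reward $M_T$.

**Definition 1 (Valid Rule).** A rule is *valid* for a family if, for every $D$ in the family, it stops almost surely and $\mathbb P_D[M_T<\kappa(D)]\le\delta$.

**Definition 2 (Optimal Cost and Save Ratio).** For $D\in\mathcal F$, let $\mathrm{OPT}(D)$ be the infimum of $\mathbb E_D[T]$ over rules valid for $\mathcal F$. Let $\mathrm{SaveRatio}(D)=1-\mathrm{OPT}(D)/N$.

The rules in this infimum may be tailored to $D$, provided that they remain valid on the whole family. Some restriction on the family is necessary.

**Proposition 3 (No Savings without Assumptions).** *If $T$ is valid for all distributions with a density, then $\mathbb E_D[T]\ge N$ for every such $D$.*

All proofs are in Appendix A.

## 3 Stopping with Unknown Log-Concave Rewards

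Sort the first $n$ rewards as $v_{(1)}>\dots>v_{(n)}$. If all of them are below the benchmark, they resemble a larger sample whose best $\nu$ members have been removed. In that sample, $(i+\nu)(v_{(i)}-v_{(i+1)})$ would estimate the reciprocal of the hazard rate, so it should not grow toward the top. Our rule measures how strongly the data contradict this.

For positive integers $\nu,b,m$ with $mb<n$, group the top spacings into $m$ blocks of size $b$:
$$A_j=\sum_{i=(j-1)b+1}^{jb}(i+\nu)\big(v_{(i)}-v_{(i+1)}\big),\qquad \widehat A=\min_{1\le j\le m}\frac{A_1+\dots+A_j}{j}.$$
Define
$$W_n(\nu,b,m)=\binom{n+\nu}{\nu}p^{\nu}\cdot(eb)^{-m}\prod_{j=1}^m\Big(\frac{\widehat A}{A_j}\Big)^{b-1}.$$
At its best $\nu$, the factor $\binom{n+\nu}{\nu}p^\nu$ is roughly $\alpha^{-n}$, which is the evidence used by Best-of-$N$. The remaining factors are the evidence from the shape. They depend only on ratios of spacings, so rewards need no normalization across prompts.

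**Algorithm 1 (Spacing-Based Stopping).**

1. Set $d=\lceil 1/(pL)\rceil$ and $\overline N=\lceil\log(2/\delta)/\log(1/\alpha)\rceil$.
2. At each $n<\overline N$ that is a positive multiple of $d$, stop if there are $\nu\le2n$ and $b,m$ with $mb<n$ such that
$$W_n(\nu,b,m)\ge\frac{16\,\overline N\,(\nu bm)^2}{d\,\delta}.$$
3. Otherwise stop at $n=\overline N$. Return the best response.

### 3.1 Main Theoretical Result

Given $M_n=t$, the other rewards are i.i.d. from $D_t$. To stop safely, a rule must distinguish them from every distribution whose benchmark is at least $t$.

**Definition 4 (Information Rate).** For $Q\in\mathcal F$ with finite right endpoint $\theta$, and any $\ell>0$, let
$$I_\ell(Q)=\inf\big\{\mathrm{KL}(Q\,\|\,P):P\in\mathcal F,\ S_P(\theta)\ge e^{-\ell}\big\}.$$
If $Q$ is unbounded above, set $I_\ell(Q)=\infty$.

**Definition 5 (Stopping Complexity).** For $D\in\mathcal F$, with the convention $\sup\emptyset=0$, let
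$$\Phi_\ell(y)=\sup\{F(t):0<F(t)<1,\ I_\ell(D_t)\le y\},\qquad \mathcal C_\ell(D,L)=\int_0^\infty\Phi_\ell(L/x)^x\,dx.$$

Informally, $\mathcal C_\ell(D,L)$ is the expected time until $nI_\ell(D_{M_n})$ exceeds $L$. It accounts both for waiting for a good response and for gathering evidence that it is good.

**Theorem 6 (Instance Optimality).** *Let $T$ be the stopping time of Algorithm 1.*

*(i) For every $\alpha\in[1/2,1)$ and $\delta\in(0,1)$, the rule $T$ is valid for $\mathcal M$.*

*(ii) There are absolute constants $C,L_0$ such that, for all $L\ge L_0$, $\alpha\in[1/2,1)$ and $D\in\mathcal F$, with $\varepsilon=L^{-1/12}$,*
$$(1-C\varepsilon)\,\mathcal C_\ell(D,L)\ \le\ \mathrm{OPT}(D)\ \le\ \mathbb E_D[T]\ \le\ (1+C\varepsilon)\,\mathcal C_{\ell+\varepsilon}(D,L).$$
*Moreover, $\mathcal C_{\ell+\varepsilon}(D,L)\le(1+4\varepsilon/p)\,\mathcal C_\ell(D,L)$. In particular, for fixed $\alpha$,*
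$$\lim_{\delta\to0}\ \sup_{D\in\mathcal F}\ \frac{\mathbb E_D[T]}{\mathrm{OPT}(D)}=1.$$

The first display is uniform in $\alpha$ as well. However small $p$ is, Algorithm 1 costs at most $1+O(\varepsilon)$ times as much as any valid rule for the slightly stricter top fraction $e^{-\varepsilon}p$.

### 3.2 Computing the Information Rate

Let $Q\in\mathcal F$ have finite right endpoint $\theta$. Define $x(u)$ by $S_Q(x(u))=u$, and put $\varphi(u)=f_Q(x(u))$. For $\mu>0$, set
$$\rho(u)=\frac{u+\mu}{\varphi(u)},\qquad \bar\rho(u)=\frac1u\int_0^u\rho .$$
Both functions extend continuously to $[0,1]$ with values in $(0,\infty]$. Let $\sigma$ be the minimum of $\bar\rho$, and let $w$ be its smallest minimizer. Define
$$G(\mu)=\int_0^1\log\Big(1+\frac\mu u\Big)du=\log(1+\mu)+\mu\log\Big(1+\frac1\mu\Big),\qquad J(\mu)=\int_0^w\log\frac{\sigma}{\rho}.$$
Finally, let $Q_\mu$ be the distribution with density
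$$\frac{f_Q(x)}{1+\mu}\quad\text{for }x<x(w),\qquad\qquad \frac{w+\mu}{(1+\mu)\sigma}\,e^{-(x-x(w))/\sigma}\quad\text{for }x\ge x(w).$$
It keeps the body of $Q$ and replaces the top by an exponential tail.

**Theorem 7 (Ironing Formula).** *For every $\ell>0$,*
$$I_\ell(Q)=\max_{\mu>0}\ \{G(\mu)+J(\mu)-\mu\ell\}.$$
*There is a $\mu_\ell\in[1/(e^\ell-1),\,1/\ell]$ for which $Q_{\mu_\ell}$ puts mass $e^{-\ell}$ above $\theta$. Every $\mu$ with this property attains the maximum, and $Q_\mu$ attains the infimum in Definition 4.*

### 3.3 Example: Beta and Exponential Distributions

**Corollary 8.** *(i) Let $D$ have density $\beta(1-x)^{\beta-1}$ on $[0,1]$, where $\beta\ge1$ and $p\le e^{1/\beta-\beta}$. Then*
$$I_\ell(D)=\log\frac1{1-K_\beta\,p},\qquad K_\beta=\frac{e^{\beta-1/\beta}}{\beta^2}.$$
*(ii) Let $D$ be exponential and fix $\alpha$. Then $\mathrm{OPT}(D)\sim L/\log\log L$ as $\delta\to0$.*

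Best-of-$N$ gathers evidence at rate $\log\frac1{1-p}$. In (i), stopping therefore has the same effect as multiplying $p$ by $K_\beta$. In (ii), the leading term does not depend on the percentile.

## 4 Applying the Results to Inference-Time Optimization

### 4.1 The Limiting Save Ratio

**Corollary 9.** *For fixed $\alpha$ and every $D\in\mathcal F$,*
$$\lim_{\delta\to0}\mathrm{SaveRatio}(D)=1-\frac{\log(1/\alpha)}{I_\ell(D)}.$$
*Algorithm 1 attains this limit, and $\mathrm{SaveRatio}(D)$ does not exceed it at any $\delta$. The limit is $1$ exactly when $D$ is unbounded above. It is $0$ exactly when $D$ is bounded above and $f/(S+p/\alpha)$ is nondecreasing on its support.*

At the value $\alpha=0.99$ used by Kalayci et al., the limits are as follows.

| Rewards | Uniform | Beta(1,2) | Beta(1,3) | Beta(1,4) | Gaussian or exponential |
|---|---|---|---|---|---|
| Limiting save ratio | 0% | 10.8% | 37.7% | 62.7% | 100% |

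Uniform rewards end abruptly, so the data are consistent with a density that continues a little further. Rewards that thin out near their maximum are harder to continue, and this is what permits early stopping.

### 4.2 Target Acceptance Rate Variant

Kalayci et al. give partial credit below the benchmark through the acceptance rate $\mathrm{AR}_\kappa(v)=\min\{2e^v/(e^v+e^\kappa),1\}$. Partial credit does not change the limit.

**Proposition 10.** *Replace the probability requirement in Definition 1 by $\mathbb E_D[\mathrm{AR}_{\kappa(D)}(M_T)]\ge1-\delta$. Then the smallest fixed sample size valid for $\mathcal F$ is still $\lceil N\rceil$. The limit in Corollary 9 is unchanged, and Algorithm 1 attains it.*

Our ratio compares rules with the same guarantee, while theirs compares rules with the same measured acceptance rate. The table is therefore not a prediction of their measurements.

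## 5 Discussion

Three questions remain open. **(1) Moderate confidence:** Validity holds at every $\delta$, but optimality is asymptotic and the error term decays slowly. We report no experiments and claim no savings for Algorithm 1 at values such as $\delta=0.05$. A practical version would need a tighter union bound. **(2) Very high percentiles:** We do not know whether the shift from $\ell$ to $\ell+\varepsilon$ in Theorem 6 can be removed uniformly in $\alpha$. **(3) Fair-cap values:** One can also ask for the cost of certifying that the best reward exceeds Weitzman's threshold. This requires a projection with a constraint on the expected excess in place of the tail probability.

## A Missing Proofs and Theoretical Results

Throughout, $\psi(z)=z-1-\log z\ge0$. We use three standard facts.

**(F1)** For a log-concave density, $\varphi'(u)=-(\log f)'(x(u))$ is nonincreasing. So $\varphi$ is positive and concave on $(0,1)$ and extends continuously to $[0,1]$. Consequently $\varphi(u)/u$ is nonincreasing, $\varphi(u)/(1-u)$ is nondecreasing, and $\log\varphi$ is integrable. Also, $dx=-du/\varphi(u)$.

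**(F2)** Suppose that $a$ is integrable and $\int_0^u a\ge0$ for all $u\in[0,1]$. Then $\int_0^1a\eta\ge0$ for every bounded, nonnegative, nonincreasing $\eta$. This follows by writing $\eta$ as a mixture of indicators of initial intervals.

**(F3)** (Wald, 1945.) Suppose that $\mathbb E_Q[T]<\infty$ and that $E\subset\{T<\infty\}$ is an event determined at time $T$ with $\mathbb P_Q[E]=1$. Then $\mathbb E_Q[T]\,\mathrm{KL}(Q\|P)\ge-\log\mathbb P_P[E]$.

### A.1 Proof of Proposition 3

For $a\in(0,\alpha)$, let $P=aD+(1-a)\,\mathrm{Unif}[t,t+1]$. Then $\kappa(P)\ge t$, so
$$\delta\ge\mathbb P_P[M_T<t]=\mathbb E_D\big[a^T\mathbf 1\{M_T<t\}\big].$$
Let $t\to\infty$ and $a\uparrow\alpha$. Jensen's inequality gives $\delta\ge\mathbb E_D[\alpha^T]\ge\alpha^{\mathbb E_D[T]}$. ∎

### A.2 Proof of Theorem 7

Let $\rho^*$ equal $\sigma$ on $(0,w]$ and $\rho$ on $(w,1)$.

**Lemma 11.** *(a) On $(0,w]$ we have $\rho\le\bar\rho$, and $\bar\rho$ is nonincreasing.*

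*(b) If $w<1$, then $\rho(w)=\sigma$ and $\rho$ is nondecreasing on $[w,1)$.*

*(c) $J(\mu)=\int_0^w\psi(\rho/\sigma)=\max_u\int_0^u\log(\sigma/\rho)$. Moreover, $J(\mu)=0$ if and only if $w=0$, which holds if and only if $\rho$ is nondecreasing.*

*(d) $Q_\mu\in\mathcal F$, and its hazard rate at $x(u)$ is $1/\rho^*(u)$.*

*Proof.* By (F1), the sublevel sets of $\rho$ are intervals. So $\rho$ is first nonincreasing and then nondecreasing, where either part may be empty.

(a) Suppose $\rho(u)>\bar\rho(u)$ for some $u<w$. Then $\rho$ takes a value smaller than $\rho(u)$ before $u$, so it is nondecreasing after $u$. This gives $\bar\rho(w)>\bar\rho(u)$, a contradiction. Monotonicity follows from $\bar\rho'=(\rho-\bar\rho)/u$.

(b) If $w=0$, then $\rho(0)=\sigma$, and $\rho$ is nondecreasing because an initial decrease would lower $\bar\rho$. If $0<w<1$, then $\bar\rho'(w)=0$ gives $\rho(w)=\sigma$. By minimality of $w$, the function $\rho$ is not constant on $(0,w)$. It therefore takes a value below $\sigma$ there, and so is nondecreasing after $w$.

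(c) The first identity holds because $\int_0^w(\rho/\sigma-1)=0$. For the second, the integrand is nonpositive after $w$, and for $u<w$,
$$\int_u^w\log(\sigma/\rho)\ge\int_u^w(1-\rho/\sigma)=\int_0^u(\rho/\sigma-1)\ge0.$$
If $w>0$, then $\rho$ is not constant on $(0,w)$, so $J(\mu)>0$. If $\rho$ is nondecreasing, then so is $\bar\rho$, and $w=0$. The converse is in (b).

(d) For $u>w$, the density and survival function of $Q_\mu$ at $x(u)$ are $\varphi(u)/(1+\mu)$ and $(u+\mu)/(1+\mu)$. This gives the hazard rate, which is $1/\sigma$ on the exponential part. If $w=1$, then $Q_\mu$ is a shifted exponential. If $w<1$, then (b) gives $\varphi(u)\le(u+\mu)/\sigma$ for $u\ge w$, with equality at $w$. So the density is continuous at $x(w)$, and the left derivative of its logarithm there is $-\varphi'(w+)\ge-1/\sigma$. Hence it is log-concave. ∎

**Lemma 12.** *The function $\lambda(\mu)=H_{Q_\mu}(\theta)$ is continuous, and $\log(1+1/\mu)\le\lambda(\mu)\le1/\mu$.*

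*Proof.* By Lemma 11(d),
$$\lambda(\mu)=\int_0^1\frac{du}{\varphi\rho^*}=\int_0^1\frac{\rho}{\rho^*}\,\frac{du}{u+\mu}.$$
We have $\int_0^u\rho/\rho^*\ge u$, with equality at $u=1$. The equality gives the upper bound, and (F2) gives the lower bound.

By Lemma 11(a,b), $\rho^*(u)=\max\{\sigma,\inf_{u'\ge u}\rho(u')\}$. Increasing $\mu$ to $\mu'$ multiplies every value of $\rho$ by a factor in $[1,\mu'/\mu]$. The same is then true of $\sigma$ and $\rho^*$. So $1\le\lambda(\mu)/\lambda(\mu')\le\mu'/\mu$. ∎

*Proof (of Theorem 7).* Fix $\mu>0$ and $P\in\mathcal M$ with $S_P(\theta)>0$. The function $\eta(u)=h_P(x(u))$ is bounded and nonincreasing. By Fubini's theorem and (F2) applied to $\rho-\rho^*$,
$$\mathbb E_Q[H_P(v)]+\mu H_P(\theta)=\int_{-\infty}^\theta(S_Q+\mu)h_P\,dx\ge\int_0^1\rho\eta\ge\int_0^1\rho^*\eta.$$
We have $\log f_P=\log h_P-H_P$ and $\rho^*\eta-\log\eta\ge1+\log\rho^*$. Therefore
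$$\mathrm{KL}(Q\|P)+\mu H_P(\theta)\ge\int_0^1\big(\log(\varphi\rho^*)+1\big)=\int_0^1\log\frac{\varphi\rho^*}{u}\,du=G(\mu)+J(\mu).$$
For $P=Q_\mu$ every step is an equality, since $\eta=1/\rho^*$ and $\int_0^1\rho/\rho^*=1$.

Thus $I_\ell(Q)\ge G(\mu)+J(\mu)-\mu\ell$ for all $\mu$, with equality attained by $Q_\mu$ whenever $\lambda(\mu)=\ell$. Lemma 12 and the intermediate value theorem supply such a $\mu$ in the stated interval. ∎

We record two consequences. Taking $\mu=1/(e^\ell-1)$ gives the first, and using $\mu_\ell$ in the formula for $I_{\ell'}$ gives the second:
$$I_\ell\ge-\log(1-e^{-\ell})\ge e^{-\ell},\qquad\quad I_{\ell'}\le I_\ell\le I_{\ell'}+\frac{\ell'-\ell}{\ell}\quad(\ell'\ge\ell).\tag{1}$$

### A.3 Proof of Theorem 6

We use five helper lemmas. The first gives validity.

**Lemma 13.** *For every $D\in\mathcal M$, $\ \mathbb E_D\big[W_n(\nu,b,m)\mathbf 1\{M_n<\kappa(D)\}\big]\le1$.*

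*Proof.* Put $\Delta_i=H(v_{(i)})-H(v_{(i+1)})$ for $i<n$, and $\Delta_n=H(v_{(n)})$. These are independent exponentials with rates $1,\dots,n$ (Rényi, 1953), and their sum is $H(M_n)$. Hence $\binom{n+\nu}{\nu}e^{-\nu H(M_n)}$ is the density of a law $\widetilde{\mathbb P}$ under which the variables $(i+\nu)\Delta_i$ are independent standard exponentials. On $\{M_n<\kappa(D)\}$ we have $p\le e^{-H(M_n)}$. So it suffices to prove
$$\widetilde{\mathbb E}\prod_j(\widehat A/A_j)^{b-1}\le(eb)^m.$$

Let $Y_j$ be the sum of $(i+\nu)\Delta_i$ over block $j$. The ratio $h_j=Y_j/A_j$ is a weighted average of secant slopes of the convex function $H$. Therefore $h_1\ge\dots\ge h_m>0$. All partial sums of $A_j-\widehat A$ are nonnegative, so summation by parts gives $\widehat A\sum_jh_j\le\sum_jY_j$. By the AM–GM inequality,
$$\prod_j\frac{\widehat A}{A_j}=\prod_j\frac{\widehat Ah_j}{Y_j}\le\prod_j\frac1{mX_j},\qquad\text{where }X_j=\frac{Y_j}{\sum_kY_k}.$$
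Under $\widetilde{\mathbb P}$, the vector $X$ is $\mathrm{Dirichlet}(b,\dots,b)$. Thus
$$\widetilde{\mathbb E}\prod_j(mX_j)^{1-b}=\frac{\Gamma(mb)}{\Gamma(m)\Gamma(b)^m\,m^{m(b-1)}}=\binom{mb-1}{m-1}\frac{(m(b-1))!}{((b-1)!)^m\,m^{m(b-1)}}.$$
The last fraction is a multinomial probability, and the binomial coefficient is at most $(eb)^m$. ∎

The next lemma shows that almost all of $J$ comes from the top of the distribution. This is why the bounds do not deteriorate as $p\to0$.

**Lemma 14.** *Let $Q=D_t$ with $D\in\mathcal F$. Let $0<q\le\min\{S_D(t),\mu\}$ and $\Lambda=1+\log(1+\mu/q)$.*

*(a) On $(0,w]$, both $|\log(\rho/\sigma)|$ and $|\log(\bar\rho/\sigma)|$ are at most $\Lambda$.*

*(b) $J(\mu)=O(\mu\Lambda^2)$.*

*(c) For $R\ge1$ and $w'=\min\{w,R\mu\}$,*
$$\int_0^{w'}\log\frac{\bar\rho(w')}{\rho(u)}\,du\ \ge\ J(\mu)-O\big(\mu(\Lambda+\log R)^2/R\big).$$

*Proof.* The reciprocal hazard rate of $D$ at $x(u)$ is $(u+q_t)/\varphi(u)$, where $q_t=S_D(t)/F_D(t)\ge q$. It is nondecreasing in $u$, and hence so is $(u+q)/\varphi(u)$. Since $q\le\mu$, it follows that
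$$\rho(u')\le\Big(1+\frac{\mu}{u'+q}\Big)\rho(u'')\qquad\text{for }u'\le u''.$$
Put $\xi(u)=(\mu/u)\log(1+u/q)$. For $u\le w$, average this inequality over $u'\in(0,u)$, once with $u''=u$ and once with $u''=w$. Using $\sigma\le\bar\rho(u)$ and Lemma 11(a), which gives $\rho(w)\le\sigma$, we obtain
$$\frac{\sigma}{1+\xi(u)}\le\rho(u)\le\bar\rho(u)\le(1+\xi(u))\,\sigma.$$
Part (a) follows because $\xi\le\mu/q$.

Since $\psi(z)\le z+1/z-2$, both $\psi(\rho/\sigma)$ and $\psi(\bar\rho/\sigma)$ are at most $\min\{\xi,\xi^2\}$. Also, $\int_0^\mu\xi\le\mu(1+\Lambda^2)$, and $\xi(z\mu)\le(\Lambda+\log z)/z$ for $z\ge1$. So $J(\mu)\le\int_0^\mu\xi+\int_\mu^\infty\xi^2=O(\mu\Lambda^2)$, which is (b).

In (c) there is no loss if $w'=w$. Otherwise $w'=R\mu$, and the loss equals
$$\int_{w'}^w\psi(\rho/\sigma)+w'\,\psi\big(\bar\rho(w')/\sigma\big)\le\int_{R\mu}^\infty\xi^2+R\mu\,\xi(R\mu)^2.$$
This has the stated order. ∎

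From now on in this subsection, $L$ exceeds a large absolute constant, $\varepsilon=L^{-1/12}$ and $\ell'=\ell+\varepsilon$.

**Lemma 15.** *The integrand defining $\mathcal C_\ell(D,L)$ is nonincreasing and vanishes for $x>N$. For $c\ge1$, we have $\mathcal C_\ell(D,cL)\le c\,\mathcal C_\ell(D,L)$. Finally,*
$$\mathcal C_{\ell'}(D,L)\ge\mathcal C_\ell(D,L)=\Omega\big(1/p+L/\log^2L\big).$$

*Proof.* The first claim holds because $\Phi_\ell\le1$ is nondecreasing and, by (1), vanishes below $\log(1/\alpha)$. The second follows from $\mathcal C_\ell(D,cL)=c\int\Phi_\ell(L/x)^{cx}dx$. Monotonicity in $\ell$ follows from (1).

For $t=\kappa(D)$ we have $I_\ell(D_t)\le\mathrm{KL}(D_t\|D)=\log(1/\alpha)$. Hence $\mathcal C_\ell(D,L)\ge\int_0^N\alpha^xdx=\Omega(1/p)$. This suffices when $p\le1/L$.

When $p>1/L$, choose $t$ with $S_D(t)=1/L$. For $Q=D_t$, we have $p\le\mu_\ell\le2$ and $G(\mu_\ell)-\mu_\ell\ell\le\mu_\ell$. Theorem 7 and Lemma 14(b) with $q=1/L$ give $I_\ell(D_t)=O(\log^2L)$. So the integrand is at least $(1-1/L)^x$ on an initial interval of length $\Omega(L/\log^2L)$. ∎

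The next two lemmas show that $nI_\ell\approx L$ is the threshold for stopping.

**Lemma 16.** *Let $T'$ be valid for $\mathcal F$, and let $Q\in\mathcal F$ be bounded above. Suppose that $n\ge n_0:=\lceil\varepsilon/p+\sqrt L\rceil$ and $nI_\ell(Q)\le(1-\varepsilon)L$. Then $\mathbb P_Q[T'\le n]=O(\varepsilon)$.*

*Proof.* Write $I=I_\ell(Q)$, $\mu=\mu_\ell$, $P=Q_\mu$ and $Z=\log(f_Q/f_P)$. We first bound $Z$ from above.

The ratio $h_P/h_Q$ at $x(u)$ is $g(u)=u/(\varphi(u)\rho^*(u))$. It equals $u/(\sigma\varphi(u))$ up to $w$ and $u/(u+\mu)$ afterward. By (F1) and Lemma 11, $g$ is nondecreasing and at most $1$. It follows that $S_P(x(u))\ge\max\{u,p\}$. Moreover,
$$e^{Z(x(u))}=\frac{\varphi(u)\rho^*(u)}{S_P(x(u))}=\frac{u}{g(u)\,S_P(x(u))}.$$
Since $\mathbb E_Q[H_P(v)]=\int_0^1g$, we get $I=\int_0^1\psi(g)$. The function $\psi(g)$ is nonincreasing, so $u\,\psi(g(u))\le I$. This yields $1/g(u)\le e^{1+I/u}$.

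Let $u_0=\min\{I,1/2\}$. For $u\ge u_0$ we obtain $Z\le2+2I$. For $u<u_0$, we have $\varphi(u)\le2\varphi(u_0)$ by (F1), and $\rho^*(u)\le\rho^*(u_0)$. Hence $e^Z\le2u_0/(p\,g(u_0))$. As $I\ge p$, in both cases
$$Z\le B:=3+2I+\log(I/p).$$
The assumptions give $I\le\sqrt L$ and $I/p\le L/\varepsilon$, so $B=O(\sqrt L)$.

For $z\le B$ we have $z^2\le(2+B)(e^{-z}-1+z)$. Since $\mathbb E_Q[e^{-Z}]\le1$, this gives $\mathbb E_Q[Z^2]\le(2+B)I$. By Chebyshev's inequality,
$$\mathbb P_Q\Big[\sum_{i\le n}Z(v_i)>(1-\varepsilon/2)L\Big]\le\frac{4(2+B)}{\varepsilon^2L}=O(\varepsilon).$$
Finally, $\kappa(P)=\theta$. A change of measure and the validity of $T'$ give
$$\mathbb P_Q\Big[T'\le n,\ \sum_{i\le n}Z(v_i)\le(1-\varepsilon/2)L\Big]\le e^{(1-\varepsilon/2)L}\,\mathbb P_P[T'\le n,\ M_n<\theta]\le e^{-\varepsilon L/2}.$$
Adding the two bounds proves the claim. ∎

**Lemma 17.** *Let $D\in\mathcal F$, $n\ge d$ and $q=p/L^3$. Suppose that $S_D(t)\ge q$ and $nI_{\ell'}(D_t)>L$. Given $M_n=t$, the test in step 2 of Algorithm 1 succeeds with probability at least $1-L^{-3}$.*

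*Proof.* Apply the notation of Section 3.2 to $Q=D_t$, with $\mu=\mu_{\ell'}$. Then $q\le e^{-\ell'}\le\mu\le1/\log2$. Choose $\nu=\lceil n\mu\rceil\le2n$.

**Step 1: $\nu$ is large.** Since $nq\ge L^{-4}$, we have $\mu/q\le\nu L^4$. Since $\ell'\ge\log(1+1/\mu)$, we have $G(\mu)-\mu\ell'\le\mu$. Theorem 7 and Lemma 14(b) now give
$$L<nI_{\ell'}(Q)=O\big(\nu\log^2(\nu L)\big).$$
Hence $\nu\ge L^{0.9}$. It follows that $\Lambda=O(\log\nu)$ and $\varepsilon\ge\nu^{-0.095}$.

**Step 2: the binomial factor.** Comparing a sum with an integral gives
$$\log\binom{n+\nu}{\nu}=\sum_{i=1}^n\log\Big(1+\frac\nu i\Big)\ge nG(\nu/n)-O(\log\nu).$$
The interval $[\mu,\nu/n]$ has length at most $1/n$ and lies in $[\mu,2\mu]$. On it, $G'(y)-\ell'=\log(1+1/y)-\ell'\ge\log\frac q{2\mu}\ge-\Lambda$. Therefore
$$\log\Big[\binom{n+\nu}{\nu}p^\nu\Big]\ge n\big(G(\mu)-\mu\ell'\big)+\varepsilon\nu-O(\log\nu).\tag{2}$$

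**Step 3: the spacing factor.** Take $R=\nu^{0.1}$ in Lemma 14(c), so that $nw'\le\nu^{1.1}$. On $(0,w']$, put $\chi(u)=\log(\bar\rho(w')/\rho(u))$. Then
$$|\chi|\le2\Lambda,\qquad n\int_0^{w'}\chi\ge nJ(\mu)-O(\nu^{0.9}\log^2\nu).\tag{3}$$
We claim that, for suitable $b,m\le\nu$ and with probability at least $1-L^{-3}$,
$$(b-1)\sum_{j\le m}\log\frac{\widehat A}{A_j}-m\log(eb)\ \ge\ n\int_0^{w'}\chi-O(\nu^{0.9}\log\nu).\tag{4}$$

If $nw'<2\lceil\nu^{0.8}\rceil$, take $b=m=1$. The left side is $-1$, and (4) follows from $|\chi|\le2\Lambda$.

Otherwise take $b=\lceil\nu^{0.8}\rceil$ and $m=\lfloor nw'/b\rfloor-1$. Then $1\le m\le\nu^{0.3}$ and $mb<n$. Put $U_i=S_Q(v_{(i+1)})$. Given $M_n=t$, we have $U_0=0$, and $U_1<\dots<U_{n-1}$ are the order statistics of $n-1$ uniform variables. By the binomial Chernoff bounds and a union bound,
$$|nU_i-i|\le\nu^{0.6}\qquad\text{for all }i\le mb,$$
except with probability $2\nu^{1.1}e^{-\Omega(\nu^{0.1})}\le L^{-3}$. We work on this event.

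Let $u_j=U_{jb}$, $E_j=(u_{j-1},u_j]$ and $\zeta=\nu^{-0.2}$. Then
$$n|E_j|=(1+O(\zeta))\,b,\qquad b/2\le n(w'-u_m)\le3b.$$
We have $v_{(i)}-v_{(i+1)}=\int_{U_{i-1}}^{U_i}du/\varphi$, and $i+\nu=(1+O(\zeta))\,n(u+\mu)$ throughout this range of integration. Thus $A_j=(1+O(\zeta))\,n\int_{E_j}\rho$. Since $\bar\rho$ is nonincreasing on $(0,w']$,
$$A_j\le(1+O(\zeta))\,b\sup_{E_j}\rho,\qquad \widehat A\ge(1-O(\zeta))\,b\,\bar\rho(w').$$
So $\log(\widehat A/A_j)\ge\inf_{E_j}\chi-O(\zeta)$. Writing $\omega_j$ for the oscillation of $\chi$ on $E_j$, we obtain
$$(b-1)\log\frac{\widehat A}{A_j}\ge n\int_{E_j}\chi-O(b\,\omega_j+b\,\zeta\Lambda).\tag{5}$$

By (F1), $\log\rho$ is $2$-Lipschitz as a function of $\log\frac u{1-u}$. Also $u_m/u_1=O(m)$. Because $n(1-u_m)\ge b/2$, we have $\frac{1-u_1}{1-u_m}\le1+\frac{u_m}{1-u_m}=O(m)$. Together with $\omega_1\le4\Lambda$, these facts give $\sum_j\omega_j=O(\log\nu)$.

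Now sum (5) over $j$. The total error is $O(b\log\nu+mb\zeta\Lambda)=O(\nu^{0.9}\log\nu)$. The omitted interval $(u_m,w']$ contributes $O(b\Lambda)$, and $m\log(eb)=O(\nu^{0.3}\log\nu)$. This proves (4).

**Step 4: conclusion.** By (2), (3), (4) and Theorem 7,
$$\log W_n(\nu,b,m)\ge nI_{\ell'}(Q)+\varepsilon\nu-O(\nu^{0.9}\log^2\nu)\ge L+\tfrac12\nu^{0.905}.$$
Since $\overline N\le3L/p$, we have $\overline N/d\le3L^2$. The logarithm of the threshold is therefore $L+O(\log\nu)$, and the test succeeds. ∎

*Proof (of Theorem 6).* **Validity.** Let $D\in\mathcal M$. There are at most $\overline N/d$ checkpoints. By Lemma 13 and Markov's inequality, the probability of stopping at one of them with $M_n<\kappa(D)$ is at most $\frac\delta{16}\big(\sum_{k\ge1}k^{-2}\big)^3\le\delta/2$. The probability that $M_{\overline N}<\kappa(D)$ is $\alpha^{\overline N}\le\delta/2$. This proves (i), and hence $\mathrm{OPT}(D)\le\mathbb E_D[T]$ for $D\in\mathcal F$.

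**Lower bound.** Let $T'$ be valid for $\mathcal F$. For every $n$ and $t$,
$$\mathbb P_D[T'>n]\ge\mathbb P_D[T'>n,\ M_n\le t]=F(t)^n\,\mathbb P_{D_t}[T'>n].$$
For $n\ge n_0$, apply Lemma 16 and take the supremum over all $t$ with $nI_\ell(D_t)\le(1-\varepsilon)L$. This gives
$$\mathbb P_D[T'>n]\ge(1-O(\varepsilon))\,\Phi_\ell\big((1-\varepsilon)L/n\big)^n.$$
Sum over $n\ge n_0$ and use Lemma 15, which also gives $n_0=O(\varepsilon\,\mathcal C_\ell(D,L))$. We obtain
$$\mathbb E_D[T']\ge(1-O(\varepsilon))\big(\mathcal C_\ell(D,(1-\varepsilon)L)-n_0\big)\ge(1-O(\varepsilon))\,\mathcal C_\ell(D,L).$$

**Upper bound.** Let $n$ be a checkpoint and $q=p/L^3$. If $F(M_n)>\Phi_{\ell'}(L/n)$, then $nI_{\ell'}(D_{M_n})>L$ by Definition 5. Also $\mathbb P_D[S(M_n)<q]\le nq$. Lemma 17 therefore gives
$$\mathbb P_D[T>n]\le\Phi_{\ell'}(L/n)^n+nq+L^{-3}.$$
Since the integrand in Definition 5 is nonincreasing,
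$$\mathbb E_D[T]\le d+d\sum_{j\ge1:\ jd<\overline N}\mathbb P_D[T>jd]\le\mathcal C_{\ell'}(D,L)+d+\overline N(\overline Nq+L^{-3}).$$
The terms after $\mathcal C_{\ell'}(D,L)$ total $O(1+1/(pL))$. By Lemma 15, this is $O(\varepsilon\,\mathcal C_{\ell'}(D,L))$.

**Removing the shift.** By (1), $I_\ell\le I_{\ell'}+\varepsilon/\log2$ and $I_{\ell'}\ge p/e$. So $I_\ell\le cI_{\ell'}$ with $c=1+4\varepsilon/p$. Hence $\Phi_{\ell'}(y)\le\Phi_\ell(cy)$, and Lemma 15 gives $\mathcal C_{\ell'}(D,L)\le\mathcal C_\ell(D,cL)\le c\,\mathcal C_\ell(D,L)$. ∎

### A.4 Proof of Corollary 8

(i) Here $\varphi(u)=\beta u^{1-1/\beta}$, so
$$\bar\rho(u)=\frac{u^{1/\beta}}{\beta+1}+\mu u^{1/\beta-1}.$$
Take $\mu=K_\beta p/(1-K_\beta p)$. If $\beta=1$, then $w=0$, $J(\mu)=0$ and $Q_\mu$ puts mass $p$ above $1$.

If $\beta>1$, differentiation gives $w=(\beta^2-1)\mu$ and $\sigma=\beta\mu w^{1/\beta-1}$. The assumption on $p$ is exactly the condition $w\le1$. The mass of $Q_\mu$ above $1$ is
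$$\frac{w+\mu}{1+\mu}\,e^{-w^{1/\beta}/\sigma}=\beta^2K_\beta\,p\,e^{1/\beta-\beta}=p.$$
Moreover,
$$J(\mu)=\int_0^w\Big[\log\frac{w+\mu}{u+\mu}+\Big(1-\frac1\beta\Big)\log\frac uw\Big]du=\frac w\beta-2\mu\log\beta=\mu\log K_\beta.$$
In both cases $\log(1+1/\mu)=\ell-\log K_\beta$. Theorem 7 then gives $I_\ell(D)=\log(1+\mu)$, as claimed.

(ii) By rescaling, take the rate to be $1$. For $t\ge1$, the differential entropy of $D_t$ is $O(1)$, and $\mathbb E_{D_t}[\log(t-v)]=\log t+O(1)$. Any $P$ feasible for $I_\ell(D_t)$ satisfies $f_P(x)\le h_P(x)\le\ell/(t-x)$ for $x<t$. Hence $I_\ell(D_t)\ge\log t-O_\alpha(1)$. The exponential law with mean $t/\ell$ is feasible and gives $I_\ell(D_t)\le\log t+O_\alpha(1)$. For large $y$ we therefore have
$$1-\Phi_\ell(y)=\exp\big(-e^{y+O_\alpha(1)}\big).$$

Evaluate the integrand of $\mathcal C_\ell(D,L)$ at $x=cL/\log\log L$. There $1-\Phi_\ell(L/x)=\exp(-\Theta_\alpha((\log L)^{1/c}))$. For $c<1$ the integrand tends to $1$, and for $c>1$ it is at most $\exp(-L^{1-o(1)})$. It is nonincreasing and vanishes after $N$, so $\mathcal C_\ell(D,L)\sim L/\log\log L$. Now apply Theorem 6. ∎

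### A.5 Proofs of Corollary 9 and Proposition 10

**Lemma 18.** *For $D\in\mathcal F$ with right endpoint $\theta\le\infty$, we have $\liminf_{t\uparrow\theta}I_\ell(D_t)\ge I_\ell(D)$.*

*Proof.* Fix $\mu$. Let $\varphi,\rho,\bar\rho,\sigma$ refer to $D$, and use the subscript $t$ for $D_t$. If $\theta=\infty$, the same definitions give $\bar\rho\equiv\infty$ and $\sigma=\infty$.

With $q=S_D(t)$, concavity gives
$$\varphi_t(u)=\frac{\varphi(q+(1-q)u)}{1-q}\ge\varphi(u).$$
The same comparison holds between any two truncations. So $\rho_t\uparrow\rho$ and $\bar\rho_t\uparrow\bar\rho$ pointwise on $[0,1]$ as $t\uparrow\theta$. The functions $\bar\rho_t$ are continuous on a compact interval, and hence $\sigma_t\uparrow\sigma$.

By Lemma 11(c), $J_t(\mu)\ge\int_0^u\log(\sigma_t/\rho)$ for every $u$. If $\theta<\infty$, taking $u=w$ gives $\liminf J_t(\mu)\ge J(\mu)$. If $\theta=\infty$, taking $u=1/2$ gives $J_t(\mu)\to\infty$. The claim follows from Theorem 7. ∎

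*Proof (of Corollary 9).* Suppose $\theta<\infty$, and let $T'$ be valid with finite mean under $D$. Apply (F3) to $P=Q_{\mu_\ell}$, with $Q=D$ and $E=\{T'<\infty,\ M_{T'}<\theta\}$. This gives $\mathrm{OPT}(D)\ge L/I_\ell(D)$ for every $\delta$. If $\theta=\infty$, the same inequality is trivial.

For $0<y<I_\ell(D)$, Lemma 18 gives $\Phi_\ell(y)<1$. Therefore
$$\mathcal C_\ell(D,L)\le L/y+\int_0^\infty\Phi_\ell(y)^x\,dx,$$
and the integral is finite and independent of $L$. By Theorem 6, both $\mathrm{OPT}(D)/L$ and $\mathbb E_D[T]/L$ tend to $1/I_\ell(D)$. This proves the formula.

By Theorem 7, $I_\ell(D)$ is finite exactly when $\theta<\infty$. In that case take $\mu=p/\alpha$, for which $G(\mu)-\mu\ell=\log(1/\alpha)$. The function $f/(S+\mu)$ is nondecreasing in $x$ exactly when $\rho$ is nondecreasing in $u$. If it is, then $w=0$ and $Q_\mu$ puts mass $p$ above $\theta$, so $I_\ell(D)=\log(1/\alpha)$. If it is not, then $I_\ell(D)\ge\log(1/\alpha)+J(\mu)>\log(1/\alpha)$ by Lemma 11(c). ∎

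*Proof (of Proposition 10).* Since $\mathrm{AR}_\kappa(v)\ge\mathbf 1\{v\ge\kappa\}$, every rule valid under Definition 1 meets the new requirement. If rewards are multiplied by a factor tending to infinity, the acceptance rate converges to this indicator. The family $\mathcal F$ is closed under scaling, so a fixed sample size $n$ meets the new requirement only if $\alpha^n\le\delta$.

It remains to prove the lower bound on the cost when $\theta<\infty$. Fix $\gamma\in(0,\ell)$, and let $P$ attain $I_{\ell-\gamma}(D)$. Then $\kappa(P)>\theta$, so $c=1-\mathrm{AR}_{\kappa(P)}(\theta)$ is positive and independent of $\delta$. Any rule $T'$ meeting the new requirement has $\mathbb P_P[M_{T'}<\theta]\le\delta/c$. By (F3),
$$\mathbb E_D[T']\ge\frac{L-\log(1/c)}{I_{\ell-\gamma}(D)}.$$
Divide by $L$ and let $\delta\to0$. Then let $\gamma\to0$, and use (1) to get $I_{\ell-\gamma}(D)\to I_\ell(D)$. ∎
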